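\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Reconstruction from Circular Pairwise Distances:\\ The Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $k$ points of $\Z_n$ from the set of their circular pairwise distances, with no multiplicities given. This is the support problem of crystallographic phase retrieval. Earlier guarantees for random sets stop at $k=O(n^{1/2-\eps})$.

We prove that recovery has a sharp threshold at $k=\sqrt{\frac12 n\ln n}$. Below it, a random set is with high probability the only set of at most $k$ points with its distances, up to rotation and reflection. Above it, every method fails. Up to a constant fraction of the threshold there is no other solution of any size. The results hold on periodic grids of every fixed dimension. We also show that deciding whether a given set is a distance set is NP-complete, both on the line and on the circle.
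\end{abstract}

\section{Introduction}

The set $V=\{0,1,4\}\subseteq\Z_{13}$ has differences $W=V-V=\{0,\pm1,\pm3,\pm4\}$. The missing values $\pm2,\pm5,\pm6$ will be called \emph{holes}. Every set with these differences is a rotation or reflection of $V$. If the point $6$ is added to $V$, no hole is left, and the new set cannot be told apart from $\{0,1,3,9\}$. We ask how many points a typical set can have before its differences stop identifying it.

\subsection{Crystallography}

A diffraction experiment measures the Fourier magnitudes of a periodic density $\mathbf{x}$. Equivalently, it measures the Patterson function $w\mapsto\sum_j x_jx_{j+w}$ \cite{patt}. If $\mathbf{x}$ is nonnegative and has support $V$, this function has support $V-V$. Our question is therefore whether the positions of the Patterson peaks, without their heights, determine the positions of the atoms. It is the beltway problem \cite{lemke} with the multiplicities removed.

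\subsection{The Line and the Circle}

On the line, the largest distances come from the outermost points, and a reconstruction can work inward from them. The circle has no outermost points. Moreover, a typical value is a hole of a random $k$-set with probability about $e^{-k^2/n}$. So when $k\gg\sqrt n$, almost every value is a difference, and most small configurations of points agree with the data.

\section{Contributions}

Intersecting shifted copies of $W$ is a classical way to locate $V$ \cite{buerger,fienup}. Jaganathan and Hassibi \cite{JH} combined it with a graph of uniquely occurring distances. They recover random subsets of an interval in polynomial time for $k=O(n^{1/2-\eps})$, and they sketch a circular version for the same range. The interval case is developed further in \cite{JOH}. For the circle we know of no guarantee beyond that range.

Related work uses more information. Algorithms for distances with multiplicities are surveyed in \cite{lemke}. Zhang and Zhang \cite{ZZ} use the graph of unique differences to prove stability of periodic phase retrieval on a \emph{known} random support of size at most $c\sqrt n$, where this graph is dense.

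We determine the threshold on the circle. Near it, the graph of unique differences has density $n^{-1/2+o(1)}$. The main new step is a compression argument: a second solution would give a part of $V$ a shorter description than a random set can have. The encoding is in the spirit of Kleitman and Winston \cite{KW}. Replacing an unknown set by a small random sample of it is a device from the study of random Cayley graphs; see \cite{AP}.

The worst-case complexity of the problem is left open in \cite{JH}. We show that, without multiplicities, it is NP-complete. The reduction adapts the skeleton and masking ideas that Abboud, Fischer, Safier and Wallheimer \cite{AFSW} used for sumsets $A+A$; see also Kim and Roush \cite{KR} for $A+B$. It says nothing about the version with multiplicities.

\section{Main Result}

Fix $d\ge1$, and let $G=\Z_{n_1}\times\dots\times\Z_{n_d}$ have order $n\to\infty$. The circle is the case $d=1$. Implied constants may depend on $d$. A \emph{symmetry} is a map $x\mapsto c\pm x$ of $G$, and two sets are \emph{equivalent} if a symmetry takes one to the other. Given $V\subseteq G$, let $W=V-V$ and $H=G\setminus W$. A \emph{solution} is any $B\subseteq G$ with $B-B=W$.

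\begin{thm}[Main Result]\label{main}
Let $V$ be a uniformly random $k$-subset of $G$, where $(\ln n)^{2001}\le k\le n/2$, and let $\lambda=k^2/n$.
\begin{enumerate}[(i)]
\item If $\lambda\le\frac12\ln n-2001\ln\ln n$, then with probability $1-o(1)$ every solution with at most $k$ points is equivalent to $V$, and Algorithm \ref{algo} finds one in time $\exp(O(e^{\lambda}\ln^2n))$.
\item If $\lambda\le\frac1{5000}\ln n$, then with probability $1-o(1)$ every solution, of any size, is equivalent to $V$.
\item If $\lambda\ge\frac12\ln n-\frac12\ln\ln n$, then any rule that is given $W$ and $k$ returns a set equivalent to $V$ with probability $o(1)$.
\end{enumerate}
\end{thm}

The transition thus occurs at $k^2/n=\frac12\ln n-\Theta(\ln\ln n)$. Up to logarithmic factors, recovery is possible as long as there are more holes than points. We have not optimized the constants.

\begin{cor}\label{phase}
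In case (i), with probability $1-o(1)$, every nonnegative signal with support $V$ is determined up to symmetry by its Fourier magnitudes, among nonnegative signals with at most $k$ nonzero entries. In case (ii) this holds among all nonnegative signals.
\end{cor}

\begin{thm}\label{hard}
It is NP-complete to decide whether a given finite set $W\subseteq\Z$ equals $V-V$ for some $V$, even if the integers are written in unary. The same holds in $\Z_n$, with $n$ part of the input.
\end{thm}

Two questions remain open. Between the ranges (ii) and (i), we do not exclude solutions with more than $k$ points. Also, our algorithm is not polynomial. It is quasi-polynomial for $k=O(\sqrt{n\ln\ln n})$.

\section{Theory}

For $x\in G$, let $N(x)$ be the set of $a\in V\setminus\{x\}$ such that $x-a$ has no representation $y-y'$ with $y,y'\in V$ and $(y,y')\ne(x,a)$.

\subsection{Intersection Step}

If $x\notin V$, then $N(x)=\{a\in V:x-a\in H\}$. Every set $W+a$ with $a\in V$ contains $V$, and it excludes $x$ exactly when $a\in N(x)$.

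\subsection{Graph Step}

For $a\in V$, the sets $N(a)$ are the neighborhoods of a graph $\Gamma$ on $V$, the graph of unique differences from \cite{JH}. We count its edges as ordered pairs. Let $e(T,T')$ be the number of edges in $T\times T'$.

Let $B$ be a solution. For each edge $(a,a')$, fix $b,b'\in B$ with $b-b'=a-a'$, and call $\{b,b'\}$ the \emph{image} of the edge. If $z$ lies in the image, then one of the two symmetries
\begin{equation}\label{gaz}
g^{\pm}_{a,z}(x)=a\pm(x-z)
\end{equation}
maps the image onto $\{a,a'\}$. So either many edges at $a$ have disjoint images, or a few symmetric copies of $B$ contain all the edges at $a$.

\subsection{Compression Step}

Suppose that the first alternative holds for many points, and hide those points. A small sample of $B$ exhibits many differences that the visible points do not explain. These differences confine the hidden points to short lists, which is too unlikely for a random set. Hence the second alternative holds almost everywhere. Since $\Gamma$ is an expander, one copy of $B$ must then contain nearly all of $V$. The same argument, applied to the points that remain, gives equality.

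\section{Algorithm}

\begin{algorithm}[H]
\caption{Recovery from circular distances}\label{algo}
\textbf{Input:} A difference set $W\ne G$\\
\textbf{Output:} A set $B$ with $B-B=W$, if one is found
\begin{enumerate}[1.]
\item Set $r=\lceil 3n\ln n/|H|\rceil$.
\item For each $(a_1,\dots,a_r)\in G^r$, form $B=\bigcap_{i=1}^r(W+a_i)$.
\item Among the sets formed that satisfy $B-B=W$, return a smallest one.
\end{enumerate}
\end{algorithm}

Lemma \ref{graph} will show that $V$ is among the sets formed in step 2. Lemmas \ref{global} and \ref{local} justify step 3.

\section{Proof of Main Theorem}

Put $p=k/n$ and $q=e^{-\lambda}$. Let $\ell=\lceil\ln n\rceil$ in case (i), and $\ell=\lceil q^{-1}\ln n\rceil$ in case (ii). Treating $\lambda\le1$ and $\lambda>1$ separately, we find in both cases that, for large $n$,
\begin{equation}\label{range}
\ell\ge\ln n,\qquad kq\ge\ell^{2000}.
\end{equation}
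Since $kq\le\sqrt n$, it follows that $\ell\le n^{1/4000}$. Also $\lambda\le\ln n$, $p\le\ell/k$, $nq\ge\sqrt n$ and $np^3\le n^{-1/2}\ln^{3/2}n$. Set
\[
\eps=\ell^{-13},\qquad \eta=\ell^{-180},\qquad L=\ell^{184}\le n^{1/20}.
\]
We write w.o.p.\ for ``with probability $1-n^{-\omega(1)}$''. For a character $\chi$, let $\widehat A(\chi)=\sum_{a\in A}\chi(a)$. An equation $2x=c$ has at most $2^d$ solutions in $G$.

In Lemmas \ref{mult}--\ref{compress}, $V$ contains each point independently with probability $p$. Then $|V|=k$ with probability $\Omega(k^{-1/2})$. So any property of $V$ that fails with probability $O(n^{-1/3})$ in this model fails with probability $o(1)$ for a uniform $k$-set.

We generate $V$ as a union of $L$ independent \emph{blocks} $V_1,\dots,V_L$. Each contains every point independently with probability $p_1$, where $(1-p_1)^L=1-p$. Thus $p_1=(1+O(p))p/L$. A point of $V$ is \emph{single} if it lies in only one block.

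Besides the Chernoff, Harris and Janson inequalities \cite{AS}, we use two tools.
\begin{enumerate}
\item[(T1)] \cite{ET} Suppose a random set with independent points contains on average $\mu$ members of a given family of sets. Then it contains $j$ pairwise disjoint members with probability at most $\mu^j/j!$.
\item[(T2)] Let $M$ have at most $n$ rows, and columns of squared norm at most $R$. Keep each column independently with probability $p_1$ to obtain $M'$. Then w.o.p.\ $\|M'\|^2\le6p_1\|M\|^2+R\ell^2$.
\end{enumerate}
The second is the matrix Chernoff bound \cite{tropp}, which gives $\Pr\{\|M'\|^2\ge t\}\le n2^{-t/R}$ for $t\ge6p_1\|M\|^2$.

\begin{lem}\label{mult}
W.o.p., $|V\cap gV|\le\ell^2$ for every symmetry $g\ne\mathrm{id}$, and all but at most $\ell^2$ points of $V$ are single.
\end{lem}
\begin{proof}
The map $g$ has $O(1)$ fixed points. So if $|V\cap gV|>\ell^2$, then $V$ contains at least $\ell^2/4$ disjoint pairs $\{x,gx\}$ with $x\ne gx$. The expected number of such pairs is at most $np^2=\lambda\le\ell$, and (T1) applies. The number of points that are not single is binomial with mean at most $\lambda$.
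\end{proof}

\begin{lem}\label{holes}
With probability $1-O(n^{-1/3})$, the following holds for every union $V'$ of all but at most two blocks. The hole set $H'$ of $V'$ satisfies, for all $\chi\ne1$ and $w\ne0$,
\begin{gather*}
|H'|=(1+O(\ell/L))nq,\qquad |\widehat{H'}(\chi)|=O(\ell/L)nq,\\
|H'\cap(H'+w)|\le(q^2+O(\ell/L))n.
\end{gather*}
\end{lem}
\begin{proof}
The set $V'$ has density $p'=(1-O(1/L))p$, and $q':=e^{-np'^2}=(1+O(\ell/L))q$. Suppose $\pm w_1,\dots,\pm w_r$ are $2r$ distinct elements. They are all holes exactly when $V'$ contains none of the $rn$ pairs $\{x,x+w_i\}$. At most $4r^2n$ ordered couples of distinct pairs intersect. The Harris and Janson inequalities therefore give
\begin{equation}\label{janson}
\Pr\{w_1,\dots,w_r\in H'\}=q'^{\,r}\exp(O(r^2np^3)).
\end{equation}

Let $\psi$ be one of the functions $1$ and $1\pm\mathrm{Re}\,\chi$. Let $Z=\sum\psi(w)\one[w\in H']$, with one term for each pair $\{w,-w\}$ with $w\ne-w$. Take $r=\lfloor n^{1/5}\rfloor$, so that $r^2np^3=o(1)$. In the expansion of $Z^r$, each successive index is either new or repeats one of at most $r$ earlier indices. By \eqref{janson},
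\[
E[Z^r]\le2\,(nq'/2+O(r))^r .
\]
Markov's inequality gives $Z\le(1+1/L)nq'/2$ w.o.p. Hence
\begin{equation}\label{upper}
\sum_{w\in H'}\psi(w)\le(1+O(\ell/L))nq .
\end{equation}

Next let $Z=\sum_y\one[y,y-w\in H']$, omitting the $O(1)$ values of $y$ for which $\pm y,\pm(y-w)$ are not distinct. Each term shares a pair $\pm w_i$ with $O(1)$ other terms, so $E[Z^r]\le2(nq'^2+O(r))^r$. Thus $Z\le nq'^2+n/L$ w.o.p., which is the third claim.

Finally, \eqref{janson} for $r=1,2$ gives
\begin{equation}\label{var}
E|H|=(1+O(np^3))nq+O(1),\qquad \mathrm{var}|H|=O\bigl(nq+(nq)^2np^3\bigr).
\end{equation}
By Chebyshev's inequality, $|H|\ge(1-1/L)nq$ with probability $1-O(n^{-1/3})$. Every $H'$ contains $H$ and is symmetric. Also $\pm\widehat{H'}(\chi)=\sum_{w\in H'}(1\pm\mathrm{Re}\,\chi(w))-|H'|$. The first two claims now follow from \eqref{upper}.
\end{proof}

\begin{lem}\label{graph}
With probability $1-O(n^{-1/3})$:
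\begin{enumerate}[(a)]
\item $(1-\eta)kq\le|N(x)|\le(1+\eta)kq$ for all $x\in G$;
\item $|N(x)\cap N(x')|\le(q^2+\eta)k$ for all $x\ne x'$;
\item $e(T,T')\le q|T||T'|+\eta kq\max(|T|,|T'|)$ for all $T,T'\subseteq V$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $V^u$ be the union of the blocks other than $V_u$, and let $H_u$ be its hole set. Define $V^{uv}$ and $H_{uv}$ by leaving out two blocks. When we condition on such a union, we may assume that it has at most $2k$ points and satisfies the estimates of Lemma \ref{holes}.

\emph{Upper bounds.} Let $C_u(x)=V_u\cap(x-H_u)$. It contains every single point of $V_u\cap N(x)$. Given $V^u$, the sizes of $C_u(x)$ and $C_u(x)\cap C_u(x')$ are binomial. Since $kq\ge L^3$, w.o.p.
\[
|C_u(x)|=(1+O(\ell/L))\frac{kq}{L},\qquad |C_u(x)\cap C_u(x')|\le(q^2+O(\ell/L))\frac kL .
\]
Summing over $u$ and using Lemma \ref{mult} gives (b) and the upper bound in (a).

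\emph{Lower bound in (a).} Call a single point $a\in C_u(x)\setminus\{x\}$ \emph{spoiled} if $a\notin N(x)$. Then $x-a=y-y'$ for some $y,y'\in V$ with $y\ne x$ and $y'\ne a$. The points $y,y'$ are not both in $V^u$, because $x-a\in H_u$. Call $\{a,y,y'\}\setminus V^u\subseteq V_u$ a \emph{witness} for $a$.

Condition on $V^u$. The expected number of witnesses with $y=a$, and hence $y'=2a-x$, is $O(kp_1+np_1^2)=O(\ell)$. The expected number with $y\ne a$ is
\[
O(nq)\,(kp_1^2+np_1^3)=O(\ell kq/L^2).
\]
By (T1), w.o.p.\ every disjoint family of witnesses has size $O(\ell kq/L^2)$.

A given point $z$ lies in witnesses of at most $2\ell^2+1$ spoiled points. Indeed, $z=y$ forces $a+z-x\in V$ with $z\ne x$, and $z=y'$ forces $x+z-a\in V$, so Lemma \ref{mult} applies. Choosing disjoint witnesses greedily, we see that each block has $O(\ell^3kq/L^2)$ spoiled points. Their total number is $O(\ell^3/L)kq=o(\eta kq)$, which proves (a).

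\emph{Proof of (c).} Fix $u\ne v$ and condition on $V^{uv}$. Let $M$ be the $n\times n$ matrix with entries $\one[x-y\in H_{uv}]-q$. Its eigenvalues are $|H_{uv}|-nq$ and the numbers $\widehat{H_{uv}}(\chi)$ for $\chi\neq1$. So $\|M\|=O(\ell/L)nq$. Its columns have squared norm $O(nq)$.

Keep the columns in $V_v$. By Chernoff's bound, w.o.p.\ every row now has squared norm $O(kq/L)$. Then keep the rows in $V_u$, and call the result $M''$. Two uses of (T2) give
\[
\|M''\|^2=O\bigl(p_1^2\|M\|^2+\ell^2kq/L\bigr)=O\bigl((\ell kq/L^2)^2\bigr).
\]
Let $T_u$ and $T'_v$ be the sets of single points of $T\cap V_u$ and $T'\cap V_v$. An edge between them has its difference in $H_{uv}$. Therefore
\[
e(T_u,T'_v)\le q|T_u||T'_v|+O(\ell kq/L^2)\sqrt{|T_u||T'_v|}.
\]
The sum over $u\ne v$ is at most $q|T||T'|+O(\ell/L)kq\sqrt{|T||T'|}$. The remaining edges lie inside a block or meet a point that is not single. By the bound on $|C_u(x)|$ and Lemma \ref{mult}, there are $O(kq/L)(|T|+|T'|)$ of them.
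\end{proof}

\begin{lem}\label{union}
W.o.p., every $X\subseteq G$ and every family $\cG$ of symmetries satisfy
\[
\Bigl|V\cap\bigcup_{g\in\cG}gX\Bigr|\le\ell^2(|X|+|\cG|).
\]
\end{lem}
\begin{proof}
Let $m=|X|+|\cG|\geq1$. If $m>1/p$, then $\ell^2m\ge2k$, and $|V|\le2k$ w.o.p. If $m\le1/p$, the left side is binomial with mean at most $m^2p\le m$. It exceeds $\ell^2m$ with probability at most $2^{-\ell^2m}$. There are at most $(3n)^m$ choices of $(X,\cG)$, and we sum over $m$.
\end{proof}

The next lemma is the compression step.

\begin{lem}\label{compress}
W.o.p.\ there are no sets $S\subseteq V$ and $X,Z\subseteq G$ with all of the following properties:
\begin{enumerate}[(a)]
\item $t=|S|$ satisfies $\ell^3\le t\le k/\ell^{12}$, and $|X|\le t/\ell$;
\item $Z=X$ or $Z=X\cup(V\setminus S)$, and $Z-Z\subseteq W$;
\item at least $0.9t$ points $a\in S$ have at least $\ell^3$ neighbors $a'$ in $\Gamma$ with $a-a'\in Z-Z$.
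\end{enumerate}
\end{lem}
\begin{proof}
Suppose such sets exist and $V$ satisfies the first claim of Lemma \ref{mult}. We describe $S$ in rounds to a decoder who knows $U=V\setminus S$, $t$ and $Z$.

\emph{One round.} Let $S_i$ be the part of $S$ that is hidden before round $i$, with $S_0=S$. The decoder knows $U_i=V\setminus S_i$, and hence the symmetric set of unexplained differences
\[
Y_i=(Z-Z)\setminus(U_i-U_i).
\]
Stop if $|Y_i|<\ell^3t/10$. Otherwise, call $a'\in V$ a \emph{partner} of $x\in G$ if $x-a'\in Y_i$. Let $F_i$ be the set of points of $S_i$ with at least $|Y_i|/(4t)$ partners.

Put $\gamma=1/(40\ell)$ and $h_i=\gamma|Y_i|/(8t)\ge\ell^2/3200$. There is a set $Q_i\subseteq S_i$ with $|Q_i|\le2\gamma t$ such that every point of $F_i$ has at least $h_i$ partners in $U_i\cup Q_i$. To see this, take each point of $S_i$ with probability $\gamma$. The size bound holds with probability at least $1/2$, and the partner condition fails with probability at most $te^{-h_i/4}=o(1)$.

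We reveal $Q_i$. The decoder then forms the list
\[
\Lambda_i=\{x\in G:\ x\text{ has at least }h_i\text{ partners in }U_i\cup Q_i\}\supseteq F_i .
\]
To bound its size, count the triples $(x,a',a'')$ in which $a'\ne a''$ are partners of $x$. The pair $(x-a',x-a'')\in Y_i^2$ determines $a''-a'\ne0$. By Lemma \ref{mult}, each pair comes from at most $\ell^2$ triples. Thus $|\Lambda_i|h_i(h_i-1)\le\ell^2|Y_i|^2$, and
\[
|\Lambda_i|\le m:=2\cdot320^2\,\ell^4t^2\le n .
\]
We reveal $F_i\setminus Q_i$ as a subset of $\Lambda_i$, and set $S_{i+1}=S_i\setminus(F_i\cup Q_i)$.

\emph{Most points come from the lists.} Each element of $Y_{i+1}$ lies in $Y_i$, and by (b) it lies in $W$. It is not a difference of $U_{i+1}$, so it equals $\pm(a-a')$ for some $a\in S_{i+1}$ and some partner $a'$ of $a$ in round $i$. Since $a\notin F_i$,
\[
|Y_{i+1}|\le2t\cdot\frac{|Y_i|}{4t}=\frac{|Y_i|}2 .
\]
Hence there are at most $2\ell$ rounds, and the sets $Q_i$ have at most $t/10$ points in total.

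Consider a point that has the property in (c) and is still hidden at the end. Its $\ell^3$ unique differences are all unexplained, and different points give different differences. So there are at most $t/10$ such points. At most $t/10$ other points are hidden at the end. We reveal all of these directly. In total, at least $0.7t$ points were taken from lists.

\emph{Counting.} Fix $U$ and $t$. There are at most $2(n+1)^{t/\ell}\le2e^{2t}$ choices of $Z$. The description is a sequence of $4\ell+1$ sets, some possibly empty, whose sizes $t_j$ add up to $t$. By the multinomial theorem, the sum of $1/\prod_jt_j!$ over all such size sequences is $(4\ell+1)^t/t!$. So the number of possible sets $S$ is at most
\[
2e^{2t}\,\frac{(4\ell+1)^t}{t!}\,n^{0.3t}m^{0.7t}.
\]
For each of them, $\Pr\{V=U\cup S\}\le(2p)^t\Pr\{V=U\}$. We sum over $U$ and use $pm/t=O(\ell^5t/k)$. For a given $t$, the probability is at most
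\[
\Bigl[O(\ell)\Bigl(\frac kt\Bigr)^{0.3}\Bigl(\frac{pm}t\Bigr)^{0.7}\Bigr]^t
=\Bigl[O(\ell^{4.5})\Bigl(\frac tk\Bigr)^{0.4}\Bigr]^t\le2^{-t},
\]
because $t/k\le\ell^{-12}$. Summing over $t\ge\ell^3$ completes the proof.
\end{proof}

From now on $V$ is a uniform $k$-set. With probability $1-o(1)$ it satisfies the first claim of Lemma \ref{mult}, the conclusions of Lemmas \ref{graph}--\ref{compress}, and $|H|=(1+o(1))nq$. The next three lemmas are deterministic consequences of these properties.

\begin{lem}\label{patch}
Let $1\le s\le\ell^4k$, $|X|\le s$ and $|\cG|\le\ell^{42}s$. Suppose $|V\cap gX|\le\tau\le k$ for all $g\in\cG$. Then at most $qs\tau+O(\eps)skq$ edges of $\Gamma$ lie inside one of the sets $gX$, $g\in\cG$.
\end{lem}
\begin{proof}
Let $Q$ be the set of points of $V$ that lie in $gX$ for at least $\ell^{114}$ maps $g\in\cG$. Keep each element of $X$ and of $\cG$ independently with probability $\ell^{-57}$. At most two symmetries send a given point to a given point. So each $a\in Q$ has at least $\ell^{114}/2$ representations $a=g(x)$ in which no $g$ and no $x$ is repeated. With probability at least $1-e^{-1/2}$, one of them is kept. Applying Lemma \ref{union} to the kept sets and taking expectations gives
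\[
|Q|=O(\ell^{2-57+42}s)=O(\eps s).
\]
By Lemma \ref{graph}(a), only $O(\eps)skq$ edges meet $Q$.

Let $T_g=(V\cap gX)\setminus Q$. Lemma \ref{union} gives $\sum_g|T_g|\le2\ell^{158}s$, so $\eta\sum_g|T_g|\le\eps s$. By Lemma \ref{graph}(c),
\[
\sum_ge(T_g,T_g)\le q\sum_g|T_g|^2+\eps skq .
\]
The sets with $|T_g|\le\eta k$ contribute at most $\eps skq$ to the first term on the right.

There are at most $\eta^{-2}$ larger sets. Their preimages $g^{-1}T_g$ lie in $X$, and any two of these share at most $\ell^2$ points by Lemma \ref{mult}. Since $\ell^2\eta^{-2}\le\eps\eta k$, each preimage shares at most an $\eps$ fraction of its points with the others. So their sizes add up to at most $s/(1-\eps)$, and they contribute at most $qs\tau/(1-\eps)$.
\end{proof}

In the next two lemmas, put $\beta=\ell^{-19}$ and $\mu=2\ell^{41}$. Consider $\mu$ disjoint sets of size one or two, and keep each point independently with probability $\beta$. Since $\beta^2\mu=2\ell^3$, Chernoff's bound gives
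\begin{equation}\label{sample}
\Pr\{\text{fewer than }\ell^3\text{ of the sets are kept whole}\}\le e^{-\ell^3/4}.
\end{equation}

\begin{lem}\label{global}
Let $B$ be a solution with $|B|\le s$, where $k\le s\le\ell^4k$. Then some symmetry $g$ satisfies $|V\cap gB|\ge k^2/s-O(\eps)k$.
\end{lem}
\begin{proof}
Call $a\in V$ \emph{spread} if $\mu$ of the edges $(a,a')$ have pairwise disjoint images. Suppose there is a set $S$ of $t=\lceil\eps k\rceil$ spread points. Form $X$ by keeping each point of $B$ with probability $\beta$. Then $E|X|\le t/\ell^2$. By Markov's inequality and \eqref{sample}, some outcome has $|X|\le t/\ell$ and contains the images of $\ell^3$ edges at every $a\in S$. Since $X-X\subseteq W$, this contradicts Lemma \ref{compress} with $Z=X$. So fewer than $t$ points are spread.

If $a$ is not spread, a maximal disjoint family of images has at most $2\mu$ points, and these points meet the image of every edge $(a,a')$. By \eqref{gaz}, all these edges lie in at most $4\mu$ sets $gB$. In total we use at most $4\mu k\le\ell^{42}s$ symmetries. With $\tau=\max_g|V\cap gB|$, Lemmas \ref{graph}(a) and \ref{patch} give
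\[
(k-t)(1-\eta)kq\le qs\tau+O(\eps)skq .
\]
Dividing by $qs$ proves the lemma.
\end{proof}

\begin{lem}\label{local}
A solution $B$ equals $V$ if either
\begin{enumerate}[(a)]
\item $|B\setminus V|\le\ell^{10}$, or
\item $|B|\le k$ and $|V\setminus B|\le k/\ell^{12}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S=V\setminus B$ and $X_0=B\setminus V$, and consider an edge $(a,a')$ with $a\in S$. Its difference has only one representation in $V$, and $a\notin B$. So its image meets $X_0$. If the image consists of $z\in X_0$ and a point of $V$, then $a'\in V\cap g^\pm_{a,z}V$, and $g^{\pm}_{a,z}\ne\mathrm{id}$. By Lemma \ref{mult}, for given $a$ and $z$ this happens for at most $2\ell^2$ edges.

(a) A point of $S$ would have at most $2\ell^2|X_0|+|X_0|^2<kq/2$ neighbors. Hence $S$ is empty and $V\subseteq B$. If there were some $x\in X_0$, any $a\in N(x)$ would give a hole $x-a$ in $B-B$. So $B=V$.

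(b) Let $s=|S|\ge|X_0|$. By (a), we may assume $s>\ell^{10}$. The \emph{trace} of an edge is the intersection of its image with $X_0$. Now call $a\in S$ spread if $\mu$ of the edges $(a,a')$ have pairwise disjoint traces.

Suppose at least $0.9s$ points of $S$ are spread. Form $X$ by keeping each point of $X_0$ with probability $\beta$. As before, some outcome has $|X|\le s/\ell$ and contains the traces of $\ell^3$ edges at each spread point. The images of these edges lie in $Z=X\cup(V\setminus S)\subseteq B$. This contradicts Lemma \ref{compress}.

So at least $s/10$ points $a\in S$ are not spread. For each of them, at most $2\mu$ points of $X_0$ meet all the traces. Hence all but $4\mu\ell^2$ of its edges have their whole image in $X_0$. These edges number at least $kq/2$, and they lie in at most $4\mu$ sets $gX_0$. Lemma \ref{patch} with $\tau=s$ gives
\[
skq/20\le qs^2+O(\eps)skq=o(skq),
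\]
a contradiction.
\end{proof}

For part (ii) we also need a bound on the size of an arbitrary solution.

\begin{lem}\label{size}
With probability $1-o(1)$, every solution has $O(k\ell^2/q)$ points.
\end{lem}
\begin{proof}
We first show that w.o.p.\ $|\widehat H(\chi)|=O(k\ell^2)$ for all $\chi\ne1$. Draw $v_1,\dots,v_k$ independently and uniformly from $G$. They are distinct with probability at least $e^{-\lambda}\ge1/n$, and they then form a uniform $k$-set. So events that hold w.o.p.\ still do so after conditioning on distinctness.

Let $A_j=\{v_1,\dots,v_j\}$, with hole set $K_j$. Stop the process when a point repeats, or when $|\widehat{A_j}(\xi)|>\ell\sqrt k$ for some character $\xi\ne1$. By Hoeffding's inequality, w.o.p.\ the second event does not occur before the first. Define
\[
f_j=\widehat{K_j}(\chi),\qquad \phi_j(v)=2\,\mathrm{Re}\sum_{a\in A_j}\chi(v-a)\one[v-a\in K_j].
\]
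Before the stop, and for uniform $v$, the variable $\phi_j(v)$ has mean $2jf_j/n$ and is at most $2k$ in absolute value. By Parseval's identity its variance is at most $4\ell^2k$. Let $\zeta_j=\phi_j(v_{j+1})-2jf_j/n$, and set $\zeta_j=0$ after the stop.

Adding $v=v_{j+1}$ removes the holes in $v-A_j$ and in $A_j-v$. When the final set satisfies Lemma \ref{mult}, these two sets share at most $\ell^2$ points. If the process does not stop, we then have
\[
f_{j+1}=(1-2j/n)f_j-\zeta_j+O(\ell^2),\qquad f_1=-1 .
\]
Thus $f_k=-\sum_j\pi_j\zeta_j+O(k\ell^2)$, with deterministic weights $\pi_j\in[0,1]$.

Freedman's inequality \cite{freedman} states that a martingale with increments at most $R$ in absolute value and total conditional variance at most $\sigma^2$ moves by $x$ or more with probability at most $2\exp(-x^2/(2\sigma^2+2Rx))$. Take $R=4k$, $\sigma^2=4\ell^2k^2$ and $x=k\ell^2$. This proves the bound on $\widehat H(\chi)$.

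Now let $B$ be a solution. As in Hoffman's bound for independent sets,
\[
0=\sum_{b,b'\in B}\one[b-b'\in H]=\frac1n\sum_\chi\widehat H(\chi)|\widehat B(\chi)|^2\ge\frac{|H|}n|B|^2-O(k\ell^2)|B| .
\]
Since $|H|=(1+o(1))nq$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $B$ be a solution with $|B|\le k$. By Lemma \ref{global} with $s=k$, we may apply a symmetry so that $|V\setminus B|=O(\eps k)\le k/\ell^{12}$. Lemma \ref{local}(b) gives $B=V$.

In Algorithm \ref{algo}, $r=(3+o(1))q^{-1}\ln n$. Choose $a_1,\dots,a_r$ independently from $V$. By Lemma \ref{graph}(a), a given $x\notin V$ lies in $\bigcap_i(W+a_i)$ with probability at most $(1-(1-\eta)q)^r\le n^{-2}$. So some tuple yields exactly $V$, and the output is equivalent to $V$. The running time is $n^{r+O(1)}$.

(ii) Here $q\ge1/\ell$. By Lemma \ref{size}, every solution $B$ has at most $\ell^4k$ points. By Lemma \ref{global}, we may assume $|V\cap B|\ge k/(2\ell^4)$. Let $m=|B\setminus V|$, and for $a\in V$ let $f(a)$ be the number of $x\in B\setminus V$ with $a\in N(x)$. Since $B-B$ contains no hole, $f$ vanishes on $V\cap B$. Expanding the square and using Lemma \ref{graph}(a) and (b), we get
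\[
\frac{k}{2\ell^4}(qm)^2\le\sum_{a\in V}(f(a)-qm)^2\le mk+3\eta m^2k .
\]
Hence $m\le4\ell^6$, and Lemma \ref{local}(a) gives $B=V$.

(iii) Let $k_0=\lceil\sqrt{n(\ln n-\ln\ln n)/2}\,\rceil\le k$. Then $ne^{-k_0^2/n}=(\sqrt2+o(1))k_0$. The estimates \eqref{janson} and \eqref{var} do not use \eqref{range}, and they remain valid at density $k_0/n$. By Chebyshev's inequality, at this density there are more than $1.5k_0$ holes with probability $O(n^{-1/3})$. So a uniform $k_0$-set has at most $1.5k_0$ holes with probability $1-o(1)$. Adding points only removes holes, so the same is true of $V$.

The number of symmetric sets with at most $1.5k_0$ elements is
\[
O(1)\sum_{j\le0.75k_0}\binom{\lfloor n/2\rfloor}{j}\le n^{(3/8+o(1))k_0}.
\]
On each input, a deterministic rule is correct for at most $2n$ sets $V$. The number of $k$-sets is at least $\binom n{k_0}\ge n^{(1/2-o(1))k_0}$. So the rule succeeds with probability $o(1)$. A randomized rule is an average of deterministic ones.
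\end{proof}

\begin{proof}[Proof of Corollary \ref{phase}]
Let $\mathbf y\ge0$ be a competing signal with the same Fourier magnitudes as $\mathbf x$. The two autocorrelations agree, so the support of $\mathbf y$ is a solution. After a symmetry, this support is $V$. Then $x_ax_{a'}=y_ay_{a'}$ on every edge of $\Gamma$, so $\ln(x_a/y_a)$ is negated along each edge.

By Lemma \ref{graph}(a) and (c), every component of $\Gamma$ has at least $(1-2\eta)k$ points, so $\Gamma$ is connected. A bipartition $(T,T')$ would give $(1-\eta)k^2q/2\le e(T,T')\le(1/4+\eta)k^2q$, which is false. So $\Gamma$ has an odd cycle, and $\mathbf y=\mathbf x$.
\end{proof}

\section{Worst-Case Hardness}

We prove Theorem \ref{hard}. The problem is in NP, because a solution containing $0$ is a subset of $W$. For $W\subseteq\Z$ symmetric and $n>3\max W$, a solution in $\Z_n$ that contains $0$ lifts to a solution in $\Z$. So it suffices to treat $\Z$.

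\emph{Three constraints.} Take a 3-SAT formula with clauses $C_1,\dots,C_m$, including the clause $z\vee\bar z$ for each variable $z$. Identify the literals with integers in $(0,N)$ that, together with $0$ and $N$, have all nonzero differences distinct. A greedy choice makes $N$ polynomial. Let $F$ be the set of differences of complementary literals, and let $T=\bigcup_j(C_j-2Nj)$. Consider nonempty sets $X,Y\subseteq\Z$ such that
\begin{equation}\label{system}
\begin{gathered}
\{2N,4N,\dots,2Nm\}\subseteq X-T\subseteq[-\max T,\,N-\min T],\\
\{2N,4N,\dots,2Nm\}\subseteq Y-T\subseteq[-\max T,\,N-\min T],\\
\emptyset\subseteq X-Y\subseteq[-N,N]\setminus F .
\end{gathered}
\end{equation}
The first two lines say that $X$ and $Y$ lie in $[0,N]$ and meet every clause. In particular, $Y$ contains a literal of each variable. The third line then forbids complementary literals in $X$, so the formula is satisfiable. Conversely, a satisfying assignment gives a solution in which $X=Y$ consists of $0$, $N$ and the true literals.

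Write $X_x=X$, $X_y=Y$ and $X_t=T$. Then \eqref{system} has the form $P_e\subseteq X_i-X_j\subseteq Q_e$ for $e=(i,j)\in E=\{(x,t),(y,t),(x,y)\}$.

\emph{Construction.} We build a set of indices in a free abelian group, and attach a set $X_i$ to each index $i$.
\begin{enumerate}[1.]
\item Take generators $x,y,t,o$, with $X_o=\{0\}$.
\item For each $e=(i,j)\in E$, put $\delta_e=i-j$. Take a new generator $g_e$ with the set $\{0\}$, and the index $g_e+\delta_e$ with the set $Q_e\setminus P_e$. Call the indices so far \emph{primary}. Choose $R\ge N$ so that all the fixed sets lie in $[-R,R]$.
\item For each $i\in\{x,y\}$ and each primary $j\ne i$ such that $i-j$ is none of the $\pm\delta_e$, take a new generator $g$ and the index $g+i-j$. Give both the set $[-R,R]$.
\item Send the generators to distinct powers of $100$, which creates no new equality between differences. Shift the indices to have minimum $0$ and maximum $h$. Add the indices $3h$ and $10h$, both with the set $[-R,R]$.
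\end{enumerate}
The resulting index set $I\subseteq\Z$ does not depend on the formula. Comparing coefficients of generators gives two facts.
\begin{enumerate}
\item[(A)] For primary $c\notin\{x,y,o\}$, the difference $c-o$ has one representation in $I$.
\item[(B)] Each $\delta_e$ has exactly two, namely $i-j$ and $(g_e+\delta_e)-g_e$.
\end{enumerate}
Put $W_{\pm\delta_e}=\pm Q_e$. For every other $\delta\in I-I$, put $W_\delta=\bigcup_{i-j=\delta}(X_i-X_j)$, evaluated with $X=Y=\{0,N\}$. The instance is $W=\bigcup_\delta(10R\delta+W_\delta)$. Its elements are polynomially bounded.

\emph{If the formula is satisfiable,} take the solution of \eqref{system} given above, and let $V=\bigcup_{i\in I}(10Ri+X_i)$. At $\delta_e$, fact (B) gives $(X_i-X_j)\cup(Q_e\setminus P_e)=Q_e$. At $\delta\ne\pm\delta_e$, enlarging $X$ and $Y$ from $\{0,N\}$ changes nothing. Their differences with $[-R,R]$ depend only on their extreme points. Their differences with primary sets lie in $[-2R,2R]$, which step 3 already supplies at the same $\delta$. Hence $V-V=W$.

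\emph{Conversely,} let $V-V=W$ with $0\in V$. Then $V\subseteq W$, so $V=\bigcup_{i\in J}(10Ri+X'_i)$ with nonempty sets $X_i'\subseteq[-2R,2R]$. The spacing $10R$ forces $J-J=I-I$ and $\bigcup_{i-j=\delta}(X'_i-X'_j)=W_\delta$ for each $\delta$.

Translate so that $\min J=0$. The nonnegative differences of $I$ lie in $[0,3h]\cup[7h,10h]$. So $J=J_1\cup(10h-J_2)$, where $J_1,J_2\subseteq[0,3h]$ both contain $0$. The differences above $3h$ show that $J_1+J_2=I\setminus\{10h\}$. The maxima of $J_1$ and $J_2$ lie in $[0,h]\cup\{3h\}$ and add up to $3h$, so one of them is $0$. After reflecting $V$ if necessary, $J=I$.

By (A), $X'_{g_e}-X'_o=\{0\}$, so $X'_o$ is a single point. Translate it to $0$. Then (A) gives $X'_c=X_c$ for every primary $c\notin\{x,y\}$. By (B), $(X'_i-X'_j)\cup(Q_e\setminus P_e)=Q_e$ for each $e=(i,j)\in E$. So $X'_x$ and $X'_y$ solve \eqref{system}, and the formula is satisfiable. \qed

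\end{document}
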